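# COUNTING TREELIKE SEGMENTS IN PLANAR NETWORK LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

We count the treelike segments on which Hooker's location algorithm solves its subproblems. For sparse networks with $n$ nodes the known bound is $O(n^2)$. We consider networks drawn without crossings in a square of area $n$, with boundedly many arcs meeting each unit square. If network distance is within a constant factor of straight-line distance, the count is $O(n^{2-\delta})$ for some $\delta>0$. If it agrees with a norm up to an error $O(1+s^\gamma)$ at distance $s$, where $\gamma<1$, the count is at most $n^{3/2}$ times a power of $\log n$. For the Euclidean norm it is $O(n^{3/2})$, and this order is attained. On a square grid with independent uniform arc lengths, the expected count is $n^{3/2}$ up to a power of $\log n$. Finally, we give examples that show the need for the assumptions, and we derive faster location algorithms.

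---

Hooker (1986) solves any single-facility location problem with convex cost by cutting the network into "treelike segments" and performing a line search on each. He shows that a network with $n$ nodes and $m$ arcs has at most $m(n-1)$ segments, and that complete networks can have this many. His highway networks have far fewer. Those with 109, 175 and 276 nodes have about 880, 2,190 and 4,260 segments, which is 0.77, 0.94 and 0.93 times $n^{3/2}$. Three data points do not establish a growth rate, but they raise a question. How many treelike segments can a network have if it resembles a road map?

Our purpose is to answer this question for plane networks of bounded density. The answer depends on how well travel distance follows the geometry of the map. Bounded detours already make the count subquadratic, although the exponent can be arbitrarily close to 2. When travel distance is asymptotically a norm, the exponent is at most $3/2$, whatever the norm may be. Because no smoothness or strict convexity is needed, we can also determine the exponent for grids with random lengths, whose limiting norm is not known explicitly.

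Our approach is to charge each segment boundary to a node from which there are two disjoint shortest routes to it. The boundaries charged to one node lie along a few "fronts," where branches of its shortest-path tree meet. A front can wander through most of the network. We show that planarity and the distance assumptions together prevent this.

Section 1 states the assumptions and reviews earlier work, and Section 2 introduces fronts. Section 3 treats bounded detours. Section 4 proves the main bound for arbitrary norms, and Section 5 sharpens it for the Euclidean norm. Section 6 treats random grids. Section 7 gives worst-case examples, and Section 8 draws the algorithmic consequences.

## 1. The Problem and Its History

Let $G$ be the set of points of a connected network with $n\ge3$ nodes, $m$ arcs of positive length, and no loops or parallel arcs. Let $d$ be shortest-path distance. A node $v$ *generates* an interior point $x$ of an arc if shortest paths from $x$ to $v$ leave through both ends of the arc. A node generates at most one point on each arc. The generated points cut the arcs into *treelike segments*, on each of which the distance to every node is linear. We wish to bound the number $N$ of these segments.

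We call $G$ a *$K$-map*, where $K\ge1$, if it is drawn in a square of side $\sqrt n$, with polygonal arcs that do not cross, so that each unit square meets at most $K$ arcs. Every node then has degree at most $K$. We identify points of $G$ with their positions in the drawing. Arc lengths need not be the lengths of the drawn curves; they may, for instance, be travel times.

We use two assumptions on distances, in which $|\cdot|$ is the Euclidean norm. The first is *bounded detour*:

$$|x-y|/K-K\le d(x,y)\le K|x-y|+K\qquad\text{for all }x,y\in G. \tag{1}$$

The second is that, for some norm $\|\cdot\|$ and some nondecreasing positive function $\eta$,

$$\bigl|\,d(x,y)-\|x-y\|\,\bigr|\le\eta(\|x-y\|)\qquad\text{for all }x,y\in G. \tag{2}$$

Arc lengths are *generic* if they are linearly independent over the rationals. Our upper bounds on $N$ do not assume this.

Segment boundaries are the bottleneck points of Church and Garfinkel (1978). They belong to the finite dominating sets studied by Hooker, Garfinkel and Chen (1991), and Hooker (1989) uses the same decomposition for several facilities. The count used in this literature is $O(mn)$.

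The same points occur in other settings. They correspond to the candidate cycles of Horton (1987), for which Borradaile et al. (2016) use the bound $O(n^2)$ on sparse networks. They are also the places where a shortest-path tree changes as its root slides along the arcs. Klein (2005) and Cabello, Chambers and Erickson (2013) show that there are $O(n)$ changes around one face of a plane network. Cabello et al. (2025) apply this face by face to distance problems. For a map with order $n$ faces, the resulting bound is again $O(n^2)$. We know of no earlier subquadratic bound for the networks considered here.

On random grids our fronts are closely related to the competition interfaces of first-passage percolation (Häggström and Pemantle 1998, Garet and Marchand 2005, Hoffman 2005). The nearest size estimates we know concern a different object, the boundary of a ball (Damron, Hanson and Lam 2017, Damron et al. 2022). There, the bounds that are within logarithmic factors at all large radii assume that the limiting norm is uniformly curved. Amir, Elboim and Kozma (2026) use a planarity observation akin to our Lemma 2.

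## 2. Fronts

For each node $v$, fix a shortest-path tree $T_v$ rooted at $v$. Its *branches* are the components of $T_v-v$. An arc outside $T_v$ is a *cross arc* of $v$ if the tree paths from its two ends to $v$ meet only at $v$. In particular, any arc joining two branches is a cross arc. Let $X(v)$ be the set of points that $v$ generates on its cross arcs.

**Lemma 1.** *We have $N\le m+\sum_v|X(v)|$. If the lengths are generic, equality holds, and $|X(v)|$ is the number of cross arcs of $v$.*

**Proof.** A node $v$ generates a point on an arc $(a,b)$ of length $\ell$ exactly when $|d(a,v)-d(b,v)|<\ell$. In that case the arc is not in $T_v$.

Given a generated point $x$ on $(a,b)$, let $v$ be a nearest node that generates it. If the paths in $T_v$ from $a$ and $b$ shared a node other than $v$, that node would generate $x$ and be nearer. Thus $x\in X(v)$. Since $N-m$ is the number of generated points, the inequality follows.

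With generic lengths, shortest paths between nodes are unique. Hence $v$ generates a point on every arc outside $T_v$. The position of this point determines $d(a,v)-d(b,v)$. For a cross arc the two tree paths have no arc in common, so this difference determines both paths, and hence $v$. The sets $X(v)$ are therefore disjoint. ∎

For $x\in X(v)$, let $Z(x)$ be the cycle formed by $T_v$ and the arc containing $x$. It consists of two shortest paths from $x$ to $v$, which we call the *arms* of $x$. It contains at least one arc of $T_v$ incident to $v$, and we assign $x$ to one such arc. The points assigned to the same arc form a *front* of $v$.

In a $K$-map each node has at most $K$ fronts. Thus if every front has at most $F$ points,

$$N\le m+KnF. \tag{3}$$

A front has at most one point on each arc. So a subset of a front with Euclidean diameter at most $s$ has $O(K(1+s)^2)$ points.

The next lemma is our only use of planarity.

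**Lemma 2.** *Let $x_1,x_2,x_3$ be distinct points of one front in a $K$-map. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be curves in the plane from these points to a common point. Then $\Gamma_i$ meets $Z(x_j)$ for some $i\ne j$.*

**Proof.** Let $e$ be the arc to which the front is assigned. Deleting $e$ splits $T_v$ into two subtrees. The arcs between them form a minimal cut, which contains $e$ and the arcs of $x_1,x_2,x_3$. By planar duality, some simple closed curve $J$ crosses each arc of the cut once and meets $G$ nowhere else. We may suppose that $J$ passes through the three points, and that it does so in the order $x_1,x_2,x_3$ starting from $e$.

The cycle $Z(x_2)$ contains only two arcs of the cut, namely $e$ and the arc of $x_2$. So $J$ crosses it exactly twice, and $x_1$ and $x_3$ lie on opposite sides of it. Hence $\Gamma_1\cup\Gamma_3$ meets $Z(x_2)$. ∎

In Sections 3–5 we fix a node $v$ and one of its fronts $X$, and we write $u(x)=d(x,v)$. Note that $u(z)=u(x)-d(x,z)$ for every $z\in Z(x)$.

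## 3. A Basic Bound for Bounded Detours

**Theorem 1.** *For every $K$ there is $\delta>0$ such that $K$-maps satisfying (1) have $N=O(n^{2-\delta})$.*

**Proof.** We claim that the following holds for a large integer $q$ depending on $K$. If a square $\Sigma$ of side $s\ge q$ is divided into $q^2$ equal subsquares, some subsquare misses $X$.

Suppose not. Then every point of $\Sigma$ is within $h=2s/q\ge2$ of $X$. Choose $p\in X$ within $s/4$ of the center of $\Sigma$ and at least $s/8$ from $v$, and put $t=s/(20K)$. For large $q$, (1) gives $u(p)\ge2t$. Let $p'$ lie at network distance $2t$ from $p$ on a shortest path to $v$. By (1), $|p-p'|\le s/8$, so the disk of radius $t/(2K)$ about $p'$ lies in $\Sigma$. Draw three line segments from $p$ to points of this disk, with mutual angles bounded below by a positive function of $K$.

Follow each line segment by a chain of points of $X$. The chain starts at $p$, stays within $h$ of the line segment, has steps of length at most $3h$, and ends within $h$ of the far endpoint. At its last point,

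$$u\le u(p')+t/2+Kh+K<u(p)-t.$$

Stop the $i$th chain at its first point $x_i$ with $u(x_i)\le u(p)-t$. Let $\Gamma_i$ be the polygonal curve through the stopped chain.

By (1), the values of $u$ at points of $G$ within $3h$ of each other differ by at most $4Kh$. Hence every $z\in G\cap\Gamma_i$ has $u(z)\ge u(p)-t-8Kh$. If also $z\in Z(x_j)$, then $d(z,x_j)\le8Kh$, and so $|z-x_j|\le9K^2h$.

Lemma 2 now shows that some $x_j$ is within $10K^2h$ of two of the three line segments. The same is trivially true if two of the $x_i$ coincide. The bound on the angles gives $|x_j-p|=O(h)$, and hence $d(x_j,p)=O(h)$, with constants depending only on $K$. But $d(x_j,p)\ge t=qh/(40K)$. This is a contradiction for large $q$, and the claim follows.

Apply the claim repeatedly, starting from the square of side $\sqrt n$, until the side falls below $q$. This takes $k$ rounds, where $q^{2k}\le n$. It leaves at most $(q^2-1)^k\le n^{1-\delta}$ squares, where $\delta$ is defined by $q^2-1=q^{2-2\delta}$. Each contains $O(1)$ points of $X$, and (3) completes the proof. ∎

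## 4. Improvement When Distances Approximate a Norm

We now show that a front is one-dimensional at all scales between the error in (2) and the size of the region examined. Distances and diameters in this section refer to $\|\cdot\|$.

**Lemma 3.** *There are constants $M,C\ge1$, depending only on the norm, with the following property. In a $K$-map satisfying (2), let $Y\subseteq X$ have diameter at most $s$, and let all its points be at least $Ms$ from $v$. If $\eta(3Ms)\le h\le s$, then $Y$ can be split into at most $Cs/h$ sets of diameter at most $h$.*

**Proof.** Implied constants in this proof depend only on the norm. It suffices to find $O(s/h)$ sets of diameter $O(h)$, since each can then be split into $O(1)$ sets of diameter at most $h$.

If the unit ball is not a parallelogram, there is $\kappa\in(0,1]$ such that

$$\min\{\|\alpha+\beta\|,\|\alpha-\beta\|\}\le2-\kappa \tag{4}$$

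for all unit vectors $\alpha,\beta$. This is the uniform non-squareness of James (1964). Indeed, if it failed, compactness would give unit vectors with both norms equal to 2. The four line segments joining $\pm\alpha$ to $\pm\beta$ would then form the unit circle. If the unit ball is a parallelogram, we choose coordinates in which the norm is $\ell_1$, and we set $\kappa=1/4$. In either case put

$$\omega=\kappa/12,\qquad M=6/\omega^2,\qquad S=Ms,\qquad \tau=s/\omega.$$

For $x\in Y$, follow each arm until it is first at distance $S$ from $x$. Call the points reached

$$y(x)=x+S\alpha(x),\qquad y'(x)=x+S\beta(x).$$

After splitting $Y$ into $O(1)$ groups, we may assume that there are unit vectors $\alpha,\beta$ with $\|\alpha(x)-\alpha\|\le\omega$ and $\|\beta(x)-\beta\|\le\omega$ for all $x\in Y$. We will apply (2) only to points at most $3S$ apart, so its error is at most $h$.

We need two inequalities. Let $x,\tilde x\in Y$, let $y$ be $y(x)$ or $y'(x)$, and let $z$ lie on the arm between $x$ and $y$. Then $u(x)=d(x,z)+d(z,y)+u(y)$ and $u(\tilde x)\le d(\tilde x,y)+u(y)$. Hence

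$$u(x)-u(\tilde x)\ge\|z-x\|+\|y-z\|-\|y-\tilde x\|-3h. \tag{5}$$

Also, for a unit vector $a$, any vector $b$, and $0\le t\le R$, writing $Ra-tb=(R-t)a+t(a-b)$ gives

$$R-\|Ra-tb\|\ge t(1-\|a-b\|). \tag{6}$$

We next describe the curves to be used in Lemma 2. Fix $o\in Y$ and a vector $w$ with $\|w\|\le1$. Let $\Gamma(\tilde x)$ be the line segment from $\tilde x\in Y$ to $o-\tau w$. Its points have the form

$$z=\tilde x-tb,\qquad 0\le t\le\tau,\qquad \|b-w\|\le\omega. \tag{7}$$

For any $x\in Y$ they satisfy $\|z-x\|\le s+2\tau\le\omega S/2$. If such a point lies on an arm of $x$, it comes before $y(x)$ or $y'(x)$. For otherwise $S-h\le d(x,z)\le\omega S/2+h$, which is false.

Call $W\subseteq Y$ *thin* if $\|x-\tilde x\|=O(h)$ whenever $x,\tilde x\in W$ and $\Gamma(\tilde x)$ meets $Z(x)$. By Lemma 2, any three points of a thin set include two that are within $O(h)$ of each other. A thin set is therefore covered by two balls of radius $O(h)$.

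The following cases are exhaustive.

*Case I. $\|\alpha+\beta\|\le2-\kappa$.* Cover $Y$ by $O(s/h)$ strips parallel to $\alpha$. Make them so narrow that any two points of $Y$ in one strip can be labeled to satisfy $\tilde x=x+t\alpha+r$, with $t\ge0$ and $\|r\|\le h$. Note that $t\le2s\le S$.

Use (5) with $z=x$ and $y=y(x)$, and then (6). This gives

$$u(x)-u(\tilde x)\ge t(1-\omega)-4h.$$

Exchanging the two points and using $y'(\tilde x)$ gives

$$u(\tilde x)-u(x)\ge t(1-\|\beta(\tilde x)+\alpha\|)-4h\ge t(\kappa-1-\omega)-4h.$$

Adding, we get $t(\kappa-2\omega)\le8h$. So the part of $Y$ in each strip has diameter $O(h)$.

*Case II. $\|\alpha-\beta\|\le2-\kappa$.* Take $w=(\alpha+\beta)/2$, which is within $1-\kappa/2$ of both $\alpha$ and $\beta$. Since $u$ varies by at most $2s$ on $Y$, we can split $Y$ into $O(s/h)$ sets on each of which $u$ varies by at most $h$. We show that each set is thin.

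Let $x,\tilde x$ belong to one set, and let a point $z$ as in (7) lie on an arm of $x$. By symmetry, suppose it is the arm through $y=y(x)$. Write $y-z=Ra$ with $a$ a unit vector. From $\|Ra-S\alpha(x)\|\le\omega S/2$ we get $R\ge S/2\ge\tau$ and $\|a-\alpha(x)\|\le\omega$. Thus

$$\|a-b\|\le1-\kappa/2+3\omega=1-\kappa/4.$$

Since $y-\tilde x=Ra-tb$, inequalities (5) and (6) give $\|z-x\|+\kappa t/4\le4h$. Hence $\|x-\tilde x\|\le\|z-x\|+2t=O(h)$.

*Case III. Inequality (4) fails for $\alpha,\beta$.* Then the norm is $\ell_1$, and

$$\max\{|\alpha_1|,|\beta_1|\}+\max\{|\alpha_2|,|\beta_2|\}=\tfrac12\bigl(\|\alpha+\beta\|+\|\alpha-\beta\|\bigr)>7/4.$$

Each maximum exceeds $3/4$, and one unit vector cannot attain both. After exchanging and reflecting coordinates, we have $\alpha_1(x)\ge1/2$ and $\beta_2(x)\ge1/2$ throughout $Y$.

Let $\phi(z)=z_1+z_2$. Split $Y$ into $O(s/h)$ sets on each of which $\phi$ varies by at most $h$. Suppose $x,\tilde x$ lie in one set and $t=\tilde x_1-x_1>4h$. Then $\tilde x=x+(t,-t)+r$ with $\|r\|\le h$. Put $a=y(x)-x$ and $a'=y'(\tilde x)-\tilde x$, so that $a_1,a'_2\ge S/2\ge t$. Write $c^-=\max\{0,-c\}$. By (5),

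$$u(x)-u(\tilde x)\ge t+|a_2|-|a_2+t|-4h=2\min\{t,a_2^-\}-4h,$$

$$u(\tilde x)-u(x)\ge t+|a'_1|-|a'_1+t|-4h=2\min\{t,(a'_1)^-\}-4h.$$

Adding these and using $t>4h$, we find that $a_2\ge-4h$ and $a'_1\ge-4h$.

Now remove from the set those points whose first coordinate is within $4h$ of the largest or the smallest. They form two sets of diameter $O(h)$. Each remaining point $x$ can play either role in the last paragraph. Therefore

$$\phi(y-x)\ge\|y-x\|-8h\qquad\text{for both }y=y(x)\text{ and }y=y'(x).$$

If $z$ lies on the arm between $x$ and $y$, then this and (5), with $\tilde x=x$, give

$$\phi(z-x)\ge\phi(y-x)-\|y-z\|\ge\|z-x\|-11h.$$

Take $w=(1,0)$. If $z$ also has the form (7) for a remaining point $\tilde x$, then $\phi(z-x)\le h-t/2$. So $\|z-x\|+t/2\le12h$, and $\|x-\tilde x\|\le48h$. The remaining points thus form a thin set. ∎

We obtain the main bound by applying Lemma 3 at successive scales.

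**Theorem 2.** *Fix a norm, and let $G$ be a $K$-map satisfying (2). Let $A\ge2$.*

*(a) For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta$ and the norm, such that $\eta(s)=\varepsilon s+A$ implies $N=O(n^{3/2+\delta})$. The implied constant depends on $K$, $A$, $\delta$ and the norm.*

*(b) If $\eta(s)=A(1+s)^\gamma$ with $0\le\gamma<1$, then every front has at most $Kn^{1/2}(A\log n)^c$ points, and*

$$N\le K^2n^{3/2}(A\log n)^c.$$

*Here $c$ depends only on $\gamma$ and the norm.*

**Proof.** Only $O(K)$ points of $X$ are within distance 1 of $v$. For $R=1,2,4,\dots$, split the points with $R\le\|x-v\|<2R$ into $O(1)$ sets of diameter at most $s=R/M$. The values of $s$ form a geometric sequence that ends at $O(\sqrt n)$. Each of these sets, and each of its subsets, is far enough from $v$ for Lemma 3. Consider one such set.

For (a), choose $\lambda\in(0,1)$ with $C\le\lambda^{-2\delta}$, and let $\varepsilon=\lambda/(6M)$. Then $\eta(3M\sigma)\le\lambda\sigma$ whenever $\sigma\ge s_0=2A/\lambda$. Lemma 3 lets us reduce a diameter bound $\sigma\ge s_0$ to $\lambda\sigma$, while multiplying the number of sets by at most $\lambda^{-1-2\delta}$. We stop when the bound falls below $s_0$. There are then at most $(1+s)^{1+2\delta}$ sets, each with $O(1)$ points. Summing over $R$ gives $|X|=O(n^{1/2+\delta})$, and (3) applies.

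For (b), let $\theta=(1+\gamma)/2$ and $s_0=(4MA)^{2/(1-\gamma)}$. Then $\eta(3M\sigma)\le\sigma^\theta$ for $\sigma\ge s_0$. Lemma 3 now reduces a diameter bound $\sigma$ to $\sigma^\theta$, while multiplying the number of sets by at most $C\sigma/\sigma^\theta$. After $k=O(1+\log\log n)$ rounds the bound is below $s_0$. The ratios telescope, so there are at most $C^k(1+s)$ sets, each with $O(Ks_0^2)$ points. Summing over $R$ and using (3) proves both assertions. ∎

## 5. A Further Improvement for the Euclidean Norm

For the Euclidean norm the logarithm can be removed, because shortest paths are nearly straight at every scale. Summing angular errors over dyadic scales, as we do below, is a device of Newman (1995).

**Theorem 3.** *Fix $K$, $A$ and $\gamma\in[0,1)$. Every $K$-map satisfying (2) with the Euclidean norm and $\eta(s)=A(1+s)^\gamma$ has $N=O(n^{3/2})$.*

**Proof.** The assumption implies $|x-y|=d(x,y)+O((1+d(x,y))^\gamma)$. Let $x\in X$ and $D=d(x,v)$. Let $z(t)$ be the point at network distance $t$ from $x$ on one of its arms. For $1\le t\le D$ and $1/2\le\lambda\le1$, the point $z=z(\lambda t)$ satisfies the identity

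$$|z-(1-\lambda)x-\lambda z(t)|^2=(1-\lambda)|z-x|^2+\lambda|z-z(t)|^2-\lambda(1-\lambda)|z(t)-x|^2.$$

The right side vanishes if the three distances are replaced by the network distances $\lambda t$, $(1-\lambda)t$ and $t$. It is therefore $O(t^{1+\gamma})$.

Put $\theta=(1+\gamma)/2$ and $g(t)=(z(t)-x)/t$. We have shown that $|g(\lambda t)-g(t)|=O(t^{\theta-1})$. Summing along $t,2t,4t,\dots,D$ gives $|g(t)-g(D)|=O(t^{\theta-1})$. That is,

$$z(t)=x+(t/D)(v-x)+O(t^\theta).$$

Since $(t/D)|x-v|\ge t-O(t^\gamma)$, we get $|z(t)-v|\le|x-v|-t+O(t^\theta)$. Also $|z(t)-x|\le t+O(t^\gamma)$, and points with $t<1$ are within $O(1)$ of $x$. Hence there is a constant $B$ such that

$$|z-v|\le|x-v|-\tfrac12|z-x|+B\qquad\text{for all }z\in Z(x). \tag{8}$$

Now consider the points of $X$ in an annulus of width 1 centered at $v$. From each such point $\tilde x$, draw a curve radially away from $v$ until it leaves the square containing $G$. Continue it outside the square to a common point. If this curve meets $Z(x)$ at $z$, then $|z-v|=|\tilde x-v|+|z-\tilde x|$. For $x$ in the same annulus, (8) then gives $|x-\tilde x|\le2B+2$.

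By Lemma 2, the points of $X$ in the annulus are covered by two disks of radius $2B+2$. There are $O(\sqrt n)$ annuli, so $|X|=O(\sqrt n)$, and (3) applies. ∎

For lower bounds we use square grids. Say that a node $v$ *forks* if its shortest paths to some two nodes on the boundary of the grid begin with different arcs.

**Lemma 4.** *Consider a square grid, possibly with subdivided arcs, that has generic lengths. A forking node at Euclidean distance at least $\rho$ from the boundary has at least $\rho-2$ cross arcs.*

**Proof.** At least $\rho-2$ disjoint square cycles of the grid surround the node. Each meets both shortest paths, and so contains nodes of two different branches. Each therefore contains an arc joining two branches. ∎

**Corollary 1.** *For $\gamma=8/9$ and suitable $K$ and $A$, there are arbitrarily large networks that satisfy the hypotheses of Theorem 3 and have $N=\Omega(n^{3/2})$.*

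**Proof.** Cai et al. (2025, Theorem 3.2 and its construction) assign positive lengths of at most 2 to the $L\times L$ grid so that all nodes $x,y$ satisfy

$$|x-y|-1\le d(x,y)\le|x-y|+O(|x-y|^{8/9}).$$

Perturb these lengths very slightly to make them generic.

Take a row in the middle half of the grid, with ends $p$ and $p'$, and let $\psi(x)=d(x,p)-d(x,p')$. Along the row $\psi$ rises by $2d(p,p')=2L-O(1)$, and it rises by at most 5 on any arc. It therefore rises on $\Omega(L)$ arcs that are at least $L/20$ from both ends.

Each such arc contains an interval from which the shortest paths to $p$ and $p'$ leave in opposite directions. Insert a node at a generic point of this interval, and do the same in every row of the middle half. Distances are unchanged, and $n\le2L^2$. There are $\Omega(L^2)$ new nodes, and by Lemma 4 each has $\Omega(L)$ cross arcs. Now apply Lemma 1. ∎

## 6. Random Grids

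Hooker's random test networks have uniformly distributed lengths, placed between random pairs of nodes. We keep the distribution but place the lengths on a grid.

**Theorem 4.** *Let $G$ be the $L\times L$ grid, with $n=L^2$ and with independent arc lengths uniform on $(0,1)$. There are constants $c_1,c_2>0$ such that, for large $n$,*

$$c_1n^{3/2}\le\mathbb E N\le n^{3/2}(\log n)^{c_2}.$$

*Moreover, with probability at least $1-1/n$, every node has at most $n^{1/2}(\log n)^{c_2}$ cross arcs.*

**Proof.** The lengths are almost surely generic. Extend them independently to all of $\mathbb Z^2$, and let $T$ be distance in the infinite grid. We use two published estimates. They hold for lattice points with $|x|>1$, a certain norm $\|\cdot\|$, and positive constants $C,c$:

$$\|x\|\le\mathbb E\,T(0,x)\le\|x\|+C|x|^{1/2}\log|x|, \tag{9}$$

$$\mathbb P\bigl(|T(0,x)-\mathbb E\,T(0,x)|\ge\lambda|x|^{1/2}\bigr)\le Ce^{-c\lambda}\qquad(\lambda\ge0). \tag{10}$$

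The first is due to Alexander (1997). The second follows from Theorem 1.1 of Damron, Hanson and Sosoe (2014), which strengthens Kesten (1993).

*Upper bound.* By (9), (10) and a union bound, with probability at least $1-1/n$ all nodes $x,y$ of $G$ satisfy

$$T(x,y)=\|x-y\|+O(|x-y|^{1/2}\log n). \tag{11}$$

Assume (11). Since $d\ge T$, we need only an upper estimate for $d$.

Put $r=|x-y|$ and $k=r^{2/3}+\log^2n$, so that $k=o(L)$. Call a node *inner* if it is at least $Bk$ from the boundary, where $B$ is a large constant. By (11), the $T$-distance from an inner node to any boundary node exceeds $4k$. Two inner nodes at most $2k$ apart have $T$-distance at most $4k$. So $d$ and $T$ agree on such a pair.

Move $x$ and $y$ to the nearest inner nodes, at a cost of $O(k)$. Join these by a chain of $O(1+r/k)$ inner nodes that follow the straight line to within distance 1, with steps of at most $2k$. Applying (11) to each step gives

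$$d(x,y)\le\|x-y\|+O\bigl(k+(1+r/k)k^{1/2}\log n\bigr)\le\|x-y\|+O\bigl((1+r)^{2/3}\log^2n\bigr).$$

Points interior to arcs add $O(1)$ to the error. Thus Theorem 2(b) applies with $\gamma=2/3$ and $A=O(\log^2n)$. It bounds $N$ and, by Lemma 1, the number of cross arcs of each node. The exceptional event contributes $O(n)$ to $\mathbb EN$, since $N\le mn$ always.

*Lower bound.* We use a difference of distances, as in the coexistence proofs cited in Section 1. Take a row in the middle half of the grid, with ends $p,p'$, and again put $\psi(x)=d(x,p)-d(x,p')$. Let $\mu=\|(1,0)\|$, so that $0<\mu\le1/2$.

By (9), the expected rise of $\psi$ along the row is at least $2\mu(L-1)$. The rise on one arc is at most 2. Discard the arcs that have an end within $\mu L/10$ of $p$ or $p'$. For large $L$, the remaining arcs $(a,b)$, oriented from $p$ toward $p'$, satisfy

$$\sum\mathbb E[\psi(b)-\psi(a)]\ge\mu L. \tag{12}$$

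Fix one of these arcs, and let $\ell$ be its length. Let $d'$ be distance in $G$ with this arc deleted, and put

$$P=d'(b,p)-d'(a,p),\qquad P'=d'(b,p')-d'(a,p').$$

The pair $(P,P')$ is independent of $\ell$. The differences $d(b,p)-d(a,p)$ and $d(b,p')-d(a,p')$ are the nearest points of $[-\ell,\ell]$ to $P$ and $P'$, respectively. Hence $\psi(b)-\psi(a)$ is at most the length of the possibly empty interval

$$I=\{t:\ P'<t<P,\ |t|<1\}.$$

If $\ell\in I$, the shortest path from $b$ to $p$ begins with this arc and the one from $b$ to $p'$ does not. So $b$ forks. Similarly, $a$ forks if $-\ell\in I$. Given the other lengths, the probabilities of these two events sum to the length of $I$. Therefore

$$\mathbb P(a\text{ forks})+\mathbb P(b\text{ forks})\ge\mathbb E[\psi(b)-\psi(a)].$$

By (12), the remaining arcs have in expectation at least $\mu L/2$ forking nodes among their ends. By Lemma 4, each has $\Omega(L)$ cross arcs. Summing over the rows and using Lemma 1 gives $\mathbb EN=\Omega(L^3)$. ∎

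We do not know whether the logarithmic factors in Theorems 2(b) and 4 can be removed.

## 7. Worst-Case Examples

The first example shows that the theorems fail when crossings are allowed. The second shows that bounded detour yields no fixed exponent below 2, so that it cannot replace (2) in Theorem 2.

**Theorem 5.** *(a) There are arbitrarily large networks with $N=\Omega(n^2)$ that satisfy (2) with the $\ell_1$ norm and constant $\eta$, and that are $K$-maps for a fixed $K$ except that arcs cross.*

*(b) For every $\delta>0$ there are $K$ and arbitrarily large square grids with lengths in $[1/K,K]$ and $N\ge n^{2-\delta}$.*

**Proof.** For (a), superimpose two slightly shifted copies of the $L\times L$ grid with unit lengths. At each grid position add a *connector* node, joined to both copies by unit arcs. Perturb the lengths very slightly to make them generic. Distances differ from $\ell_1$ distances by $O(1)$.

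From a connector, the two copies lie in different branches. So every other connector is incident to one of its cross arcs. Lemma 1 gives $N\ge L^2(L^2-1)$, while $n=3L^2$.

For (b), fix an integer $q\ge2$. Constants below may depend on $q$. In the interior of a square of side $10q$, place $q^2$ well-separated unit subsquares in $q$ columns. Draw two disjoint trees along the half-integer grid, as follows.

- The *red* tree joins the midpoint of the left side of the square to the midpoints of the left sides of all subsquares. It has a spine near the top and a tooth running down the left of each column.
- The *blue* tree does the same for right sides. It has a spine near the bottom and a tooth running up the right of each column.

The trees meet the sides of the squares only at their roots and leaves. Give their straight pieces positive lengths so that every leaf is at distance $10q$ from its root.

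Repeat the pattern inside each subsquare, to depth $k$, scaling the lengths with the drawing. Rescale so that the smallest squares have side 2. Their $q^{2k}$ centers are *sites*, and each site is adjacent on the integer grid to one red leaf and one blue leaf.

Take two copies of this figure, one above the other, with a gap equal to their side. Join the red roots by a path of three straight pieces on the left, and join the blue roots by its mirror image on the right. Give these paths unit arc lengths, and let their horizontal pieces be as long as the side of a copy. Call all colored arcs *highways*. They lie in a square grid with $n=O((10q)^{2k})$ nodes, and their lengths lie between two positive constants.

Every leaf of the first copy is at the same highway distance $D$ from every leaf of its color in the second copy. Define $\psi$ on the highways to be 0 at the former leaves, $D$ at the latter, and increasing at unit rate along the paths between them. Let $\psi$ be 0 or $D$ at the sites of the respective copies. We claim that there is a constant $\Lambda$ such that all highway nodes and sites satisfy

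$$|\psi(x)-\psi(y)|\le\Lambda\|x-y\|_1. \tag{13}$$

To see this, let $x$ lie on a pattern tree drawn in a square of side $\sigma$, and let $y$ lie on one drawn in a square no larger. We count the two joining paths as trees of the largest scale. If the two trees coincide or touch, a highway path of length $O(|x-y|)$ joins $x$ to $y$, because only finitely many configurations occur up to scaling. Otherwise $|x-y|=\Omega(\sigma)$. Within one copy $\psi(x)$ and $\psi(y)$ are then $O(\sigma)$ apart. In the remaining cases $|x-y|=\Omega(D)$. Finally, each site is adjacent to a leaf with the same value of $\psi$. This proves (13).

Give all other grid arcs length $\Lambda'=2\Lambda+1$. Consider a path from a site $v$ of the first copy to a leaf of the second that uses $j$ of these arcs. By (13), its length is at least $D+j(\Lambda'-\Lambda)$. This is at least $D+\Lambda'+1$ if $j\ge2$. But a path of length $D+\Lambda'$ exists, which steps onto the highway of the right color and stays on it.

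So the red and blue leaves of the second copy lie in different branches of $T_v$. This remains true after a small generic perturbation. Each site of the second copy is therefore incident to a cross arc of $v$, and Lemma 1 gives $N\ge q^{4k}$. It remains to choose $q$ so that $2\log q/\log(10q)>2-\delta$. ∎

## 8. Performance of Location Algorithms

Suppose one evaluation of a convex cost function takes $O(n)$ time. As in Hooker's analysis, count a line search to fixed precision as $O(1)$ evaluations. On a $K$-map, shortest paths and sorting take $O(n\log n)$ time per arc, and each segment takes $O(n)$ time. His basic algorithm thus runs in time $O(n^2\log n+nN)$.

Under the hypotheses of Theorem 3 this is $O(n^{5/2})$, compared with his bound of $O(mn^2)=O(n^3)$. The same bound holds up to a power of $\log n$ under those of Theorem 2(b) with fixed $K,A,\gamma$, and in expectation on the random grid.

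For the two cost functions that Hooker tested we can do better. With weights $w_i\ge0$ and distances $d_i$ to the nodes, these are the center-of-gravity cost $\sum_iw_id_i^2$ and the cent-dian cost, a convex combination of $\sum_iw_id_i$ and $\max_id_i$. The following is an application of the sliding-root method cited in Section 1.

**Theorem 6.** *On a plane network with generic lengths, a center of gravity and a cent-dian can each be found in $O(N\log n)$ arithmetic operations.*

**Proof.** Cabello, Chambers and Erickson (2013, Section 3) maintain a shortest-path tree of a plane network as its root slides along an arc. They use $O(\log n)$ amortized time per arc and per pivot, where a pivot moves one subtree to a new parent. With generic lengths there is one pivot at each segment boundary $x$. It occurs at the unique node $v$ with $x\in X(v)$. So moving the root along a closed walk that traverses every arc twice takes $O(N\log n)$ time.

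While the root is on an arc, the nodes form two subtrees, reached through the two ends of the arc. Store these as Euler-tour trees, each node labeled by its distance $d_i$ from the corresponding end. Maintain the aggregates $\sum w_i$, $\sum w_id_i$, $\sum w_id_i^2$ and $\max d_i$. When a constant is added to all labels in a set, the new aggregates are computable from the old in constant time. Hence cutting, shifting and linking a subtree take $O(\log n)$ time.

On each segment the aggregates give the cost explicitly, as a quadratic or as the maximum of at most two linear functions. It is minimized there in constant time. ∎

**Corollary 2.** *Fix $K$, $A$, $\gamma<1$ and the norm. On $K$-maps with generic lengths, both problems can be solved in time $O(n^{2-\delta}\log n)$ under the hypotheses of Theorem 1, in time $n^{3/2}(\log n)^{O(1)}$ under those of Theorem 2(b), and in time $O(n^{3/2}\log n)$ under those of Theorem 3. On the random grid of Theorem 4 the expected time is $n^{3/2}(\log n)^{O(1)}$.*
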